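\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{\Large\bfseries The Sharp Order of the Gap Between Weak and Strong Norm-wise Perturbation Bounds for the Factors $R$ and $X$ of the $QR$ and $QX$ Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract}\medskip

\noindent
Let $A$ be a real matrix with $n$ linearly independent columns. There are two kinds of Frobenius-norm perturbation bounds for the factor $R$ of its $QR$ decomposition and, if $A$ is centrosymmetric, for the factor $X$ of its $QX$ decomposition. Strong bounds use the norm $\kappa$ of the first-order perturbation operator. Weak bounds use the best estimate $\omega\ge\kappa$ given by the diagonal scaling method of Chang, Paige and Stewart. We determine how large $\omega$ can be. Put $l=n$ for $QR$ and $l=\lceil n/2\rceil$ for $QX$, and let $l\ge2$. For all $s\ge t\ge\sqrt2$, the supremum of $\omega$ over matrices with $\kappa\le t$ and $\kappa_2(A)\le s$ is, within absolute constant factors,
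\[
t\,\min\{l,\ 1+\log_2(s/t)\}^{\frac2\pi\arccos\frac1t}.
\]
Moreover, an explicit scaling always loses at most a factor $12\min\{l,1+\log_2\kappa_2(A)\}$, and no rule for choosing the scaling has a smaller worst-case order. For $QR$ with no restriction on $\kappa_2(A)$, the supremum of $\omega/\kappa$ is $(2\sqrt2-o(1))n$. The usual scaling by row norms can lose a factor of order $\kappa_2(A)$.

\medskip
\noindent{\em Keywords:} $QR$ factorization; Centrosymmetric matrix; Rigorous perturbation bounds; Condition number; Diagonal scaling; Toeplitz matrix.

\section{Introduction}\label{sec1}

Let $A\in\R^{m\times n}$ have rank $n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\kappa_2(A)=\|A\|\|A^\dagger\|$. The symbol $J$ denotes a reverse identity matrix of suitable order. We consider two decompositions of the form
\[
A=QX,\qquad Q^TQ=I_n,\qquad X\in\R^{n\times n}.
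\]
In the $QR$ decomposition, $X=R$ is upper triangular with positive diagonal. In the $QX$ decomposition of Burnik \cite{Bu} and Steele et al.\ \cite{SYW}, the matrix $A$ is centrosymmetric ($JAJ=A$), so are both factors, and $X$ has a double-cone shape. In both cases $\kappa_2(X)=\kappa_2(A)$.

To treat the two together, give the index $i$ the \emph{level} $i$ in the $QR$ case and the level $\min\{i,n+1-i\}$ in the $QX$ case. The number of levels is $l=n$ or $l=\lceil n/2\rceil$, respectively, and we assume $l\ge2$. The shape condition says that $x_{ij}=0$ when the level of $i$ exceeds that of $j$. The operator $\up$ multiplies the $(i,j)$ entry of a matrix by $1$, $\frac12$ or $0$ according as the level of $i$ is smaller than, equal to, or larger than that of $j$. In the $QX$ case it is the operator upx of \cite{FKRR}. Define
\begin{equation}\label{kappa}
\G_X(E)=\up(EX^{-1}+X^{-T}E^T)X,\qquad
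\kappa(X)=\max_{E\in\R^{n\times n},\ \|E\|_F=1}\|\G_X(E)\|_F .
\end{equation}
To first order, $\Delta X=\G_X(Q^T\Delta A)$. For $QR$, the number $\kappa$ is the exact condition number of $R$ \cite{CPS}. For $QX$ it is the number $\|G_X\|_2$ of \cite{FKRR}.

Let $\mathbb D$ be the set of diagonal matrices that take one positive value $\delta_k$ on each level $k$, and put
\begin{equation}\label{omega}
\varsigma_D=\max_{1\le j<k\le l}\frac{\delta_k}{\delta_j},\qquad
\omega(X)=\inf_{D\in\mathbb D}\sqrt{1+\varsigma_D^2}\;\kappa_2(D^{-1}X).
\end{equation}
Then
\begin{equation}\label{chain}
1\le\kappa(X)\le\omega(X)\le\sqrt2\,\kappa_2(A).
\end{equation}

The last quantity in \eqref{chain} is the classical first-order constant \cite{Su}. Chang, Paige and Stewart \cite{CPS,Ch} introduced $\kappa$, which is the norm of an operator on a space of dimension $n^2$, and proposed $\omega$ as a practical estimate of it. Each was later turned into a rigorous bound. For sufficiently small $\Delta A$, these read
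\begin{equation}\label{bounds}
\|\Delta X\|_F\le(\sqrt6+\sqrt3)\,\omega\,\|\Delta A\|_F,\qquad
\|\Delta X\|_F\le(1+2\kappa)\|\Delta A\|_F .
\end{equation}
For $QR$ they are due to Chang and Stehl\'e \cite{CS} and to Li and Wei \cite{LW}. For $QX$, Lv and Zheng \cite{LZ} gave the first-order analysis, and Farooq et al.\ \cite{FKRR} gave the bounds \eqref{bounds}, which they call \emph{weak} and \emph{strong}. Multiplicative perturbations and odd $n$ are treated in \cite{Fa}.

The comparison of the two bounds in this literature goes in one direction, namely $\kappa\le\omega$. The use of $\omega$ as an estimate depends on the other direction, for which the evidence is experimental. We know of no published bound on $\omega/\kappa$ for general matrices beyond \eqref{chain}. This paper determines the worst case. Put
\[
\alpha(t)=\frac2\pi\arccos\frac1t\quad(t\ge1),\qquad
\Omega_n(s,t)=\sup\{\omega(X):\ \kappa(X)\le t,\ \kappa_2(X)\le s\},
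\]
where $X$ ranges over the $n\times n$ factors of the decomposition under consideration. Our main result, Theorem \ref{main}, states that for both decompositions and all $s\ge t\ge\sqrt2$,
\begin{equation}\label{law}
\frac1{120}\,tN^{\alpha(t)}\le\Omega_n(s,t)\le528\,tN^{\alpha(t)},\qquad
N=\min\{l,\ 1+\log_2(s/t)\}.
\end{equation}
In particular, in any dimension the weak bound loses at most a logarithm of $\kappa_2(A)$, and this loss does occur.

The proof uses ideas from the theory of conditional bases of Hilbert space. Power-type estimates in terms of the basis constant go back to McCarthy and Schwartz \cite{MS} and to Gurarii and Gurarii \cite{GG}; see also \cite{Ni,GW}. Examples built from power weights go back to Babenko \cite{Ba}, and those of Spijker, Tracogna and Welfert \cite{STW} and Nikolski \cite{Ni} are the closest to ours. Estimates for bases alone do not give \eqref{law}. They do not control $\varsigma_D$, they do not involve $\kappa_2(A)$, and they ignore the transposed term in \eqref{kappa}. The main step in the lower bound is to absorb that term with no increase in $t$, while keeping $\log(\kappa_2(A)/t)$ at most a constant multiple of the order of the example.

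Section \ref{sec2} proves \eqref{law}. Section \ref{sec3} deduces the worst-case ratio $\omega/\kappa$ and finds its leading constant for $QR$. Section \ref{sec4} gives two examples concerning the estimates tested in \cite{FKRR}, and Section \ref{sec5} concludes. The rest of this section contains notation and preliminaries.

\medskip
Let $P_k$ be the coordinate projection onto the levels $1,\dots,k$, with $P_0=0$. Put $P_k^\perp=I-P_k$ and $\Pi_k=P_k-P_{k-1}$. The vectors $e_j$ are the coordinate vectors. Inequalities between symmetric matrices refer to the semidefinite order, and $\|x\|_H^2=x^THx$. The symbol $\int$ denotes the mean over the unit circle, and $\log_2^+=\max\{\log_2,0\}$.

For $D\in\mathbb D$ and $Y=EX^{-1}D$ we have
\begin{equation}\label{scaled}
\G_X(E)=\bigl[\up(Y)+D^{-1}\up(Y^T)D\bigr]D^{-1}X .
\end{equation}
Pairing transposed entries shows that the bracket has Frobenius norm at most $\sqrt{1+\varsigma_D^2}\,\|Y\|_F$. This is the argument of \cite{CPS} for $\kappa\le\omega$. The last inequality of \eqref{chain} is the choice $D=I$, and the first is the case $k=0$ of \eqref{t1} below.

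Suppose that $X=X_1\oplus X_2$, where all levels of $X_1$ precede those of $X_2$. The nonzero blocks of $\G_X(E)$ are $\G_{X_1}(E_{11})$, $\G_{X_2}(E_{22})$ and $E_{12}+X_1^{-T}E_{21}^TX_2$. Therefore
\begin{equation}\label{sum}
\kappa(X_1\oplus X_2)=\max\Bigl\{\kappa(X_1),\ \kappa(X_2),\ \sqrt{1+\|X_1^{-1}\|^2\|X_2\|^2}\Bigr\}.
\end{equation}

We also use the inequality
\begin{equation}\label{cos}
\cos\beta b-\cos\frac{\pi\beta}2\ge\Bigl(1-\cos\frac{\pi\beta}2\Bigr)\cos b,
\qquad 0<\beta<1,\quad |b|\le\frac\pi2 .
\end{equation}
Indeed, $u\cot u$ decreases on $(0,\pi/4]$, so $\sin(\beta u)/\sin u$ increases there. Hence $(1-\cos\beta b)/(1-\cos b)$ is largest at $|b|=\pi/2$, which is \eqref{cos}.

\begin{lemma}\label{test}
With $\kappa=\kappa(X)$, we have
\begin{align}
\|X^{-1}P_k^\perp X\|&\le\kappa, &&0\le k\le l,\label{t1}\\
\|X^{-1}P_k\|\,\|P_k^\perp X\|&\le\kappa, &&0\le k\le l,\label{t2}\\
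\|X^{-1}P_k\|\,\|P_{k-1}^\perp X\|&\le3\sqrt2\,\kappa, &&1\le k\le l.\label{t3}
\end{align}
\end{lemma}

\begin{proof}
Take $E=uv^T$ with unit vectors $u,v$, and put $y^T=v^TX^{-1}$. If $u=P_k^\perp u$, then $P_k\G_X(E)=P_kyu^TX$. Maximizing over $u$ and $v$ gives \eqref{t2}. If $u=\Pi_ku$, then
\begin{equation}\label{levelk}
\Pi_k\G_X(E)=\tfrac12uy^T(P_{k-1}^\perp+P_k^\perp)X+\tfrac12\Pi_kyu^TX .
\end{equation}
Given $v$, choose $u$ so that $\Pi_ky$ is a multiple of $u$. Then \eqref{levelk} equals $uy^TP_{k-1}^\perp X$. This proves \eqref{t1}, since the case $P_l^\perp=0$ is trivial.

For an arbitrary unit vector $u=\Pi_ku$, the first term on the right of \eqref{levelk} has norm at most $\kappa$ by \eqref{t1}. The second therefore has norm at most $2\kappa$, and so $\|X^{-1}\Pi_k\|\|\Pi_kX\|\le4\kappa$. The square of the left side of \eqref{t3} is at most
\[
\|X^{-1}P_k\|^2\|P_k^\perp X\|^2+\|X^{-1}P_{k-1}\|^2\|\Pi_kX\|^2+\|X^{-1}\Pi_k\|^2\|\Pi_kX\|^2\le18\kappa^2 .\qedhere
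\]
\end{proof}

For the next lemma, the classical method of repeated bisection gives the larger exponent $\log_2(1+\sqrt{1-t^{-2}})$; compare \cite[Lemma 2.4]{GW}. We pass instead to a weight on the circle, as in the setting of Helson and Szeg\H o \cite{HS}. We then test it with powers of a function of positive real part, a device familiar from sharp estimates for conjugate functions \cite{Pi}.

\begin{lemma}\label{bessel}
Let $t\ge1$. Suppose that $x_1,\dots,x_\nu\in\R^n$ satisfy $\|\sum_{j>k}a_jx_j\|\le t\|\sum_ja_jx_j\|$ for all $k$ and all real $a_j$. Then
\[
\Bigl\|\sum_jx_j\Bigr\|^2\le\min\{\nu,\ 44\,\nu^{\alpha(t)}\}\sum_j\|x_j\|^2 .
\]
\end{lemma}

\begin{proof}
The factor $\nu$ comes from the Cauchy--Schwarz inequality. For the other factor put $\alpha=\alpha(t)$, $\beta=1-\alpha$ and $\rho=\sqrt{1-t^{-2}}=\cos(\pi\beta/2)$. Let $u$ lie in the span of $x_1,\dots,x_k$ and $v$ in the span of the remaining vectors. Minimizing over $c$ in $\|v\|\le t\|v+cu\|$ gives
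\begin{equation}\label{angle}
|u^Tv|\le\rho\|u\|\|v\| .
\end{equation}
If $t=1$ the vectors are orthogonal, so assume $t>1$. For $0<r<1$ define
\[
g(z)=\frac{1+rz}{1-rz},\qquad h=\sinh\Bigl(\frac\beta2\log g\Bigr),\qquad Z(z)=\sum_jx_jz^{j-1},\qquad w=\|Z\|^2 .
\]
The function $h$ is analytic near the closed unit disc, has real Taylor coefficients $h_j$, and vanishes at $0$. On the circle, the coefficients of $z^{k-1}$ in $hZ$ and in $\bar hZ$ are $\sum_{j<k}h_{k-j}x_j$ and $\sum_{j>k}h_{j-k}x_j$. By \eqref{angle}, Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{weight}
\int w\,\bigl(\re h^2-\rho|h|^2\bigr)\le0 .
\end{equation}
Write $\log g=a+ib$, where $|b|<\pi/2$. Then $2\re h^2=\cosh\beta a\cos\beta b-1$ and $2|h|^2=\cosh\beta a-\cos\beta b$. Using \eqref{cos}, we obtain
\begin{align*}
2\bigl(\re h^2-\rho|h|^2\bigr)&=(\cos\beta b-\rho)\cosh\beta a-(1-\rho\cos\beta b)\\
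&\ge\tfrac12(1-\rho)e^{\beta a}\cos b-(1-\rho^2).
\end{align*}
Since $e^{\beta a}\cos b=|g|^{-\alpha}\re g$, inequality \eqref{weight} yields $\int w|g|^{-\alpha}\re g\le4\int w$. Now $\re g$ is the Poisson kernel of the point $r$, so
\[
\|Z(r)\|^2\le\int w\re g\le4\Bigl(\frac{1+r}{1-r}\Bigr)^{\alpha}\sum_j\|x_j\|^2 .
\]
Take $r=(4\nu-1)/(4\nu+1)$ and apply this to the vectors $r^{1-j}x_j$, which satisfy the same hypothesis. As $(1+r)/(1-r)=4\nu$ and $r^{-2(\nu-1)}<e$, the resulting factor is at most $16e\,\nu^\alpha<44\,\nu^\alpha$.
\end{proof}

\section{Sharpness of the Weak Perturbation Bounds}\label{sec2}

This section proves the following theorem. The first subsection constructs a good scaling for every matrix. The second constructs triangular matrices for which no scaling is essentially better, and the third combines the two.

\begin{theorem}\label{main}
Let $l\ge2$, $s\ge t\ge\sqrt2$ and $N=\min\{l,1+\log_2(s/t)\}$. For both the $QR$ and the $QX$ decomposition,
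\[
\frac1{120}\,tN^{\alpha(t)}\le\Omega_n(s,t)\le528\,tN^{\alpha(t)} .
\]
\end{theorem}

\subsection{Upper Bound by Using the Norms of the Trailing Blocks}

\begin{theorem}\label{upper}
Let $t\ge\kappa(X)$ and $N=\min\{l,1+\log_2^+(\kappa_2(X)/t)\}$. There is a matrix $D\in\mathbb D$ with $\varsigma_D\le1$ such that
\begin{equation}\label{up}
\omega(X)\le\sqrt2\,\kappa_2(D^{-1}X)\le12\,t\min\{N,\ 44N^{\alpha(t)}\}.
\end{equation}
\end{theorem}

\begin{proof}
Define
\begin{equation}\label{mu}
\mu_k=\max\bigl\{\|P_{k-1}^\perp X\|,\ t/\|X^{-1}\|\bigr\},\qquad k=1,\dots,l .
\end{equation}
These numbers are nonincreasing, and $\mu_1/\mu_l\le\max\{1,\kappa_2(X)/t\}$. By \eqref{t3},
\begin{equation}\label{mubound}
\mu_k\|X^{-1}P_k\|\le3\sqrt2\,t .
\end{equation}
Group the levels according to the value of $\lfloor\log_2(\mu_1/\mu_k)\rfloor$. This gives $\nu\le N$ nonempty groups of consecutive levels. Let $\Theta_j$ be the coordinate projection onto the $j$th group, and let $d_j$ be the largest $\mu_k$ in that group. Set $D=\sum_jd_j\Theta_j$. Then $\varsigma_D\le1$ and
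\[
d_j^{-1}\|\Theta_jX\|\le1,\qquad d_j\|X^{-1}\Theta_j\|\le6\sqrt2\,t .
\]
The first inequality follows from \eqref{mu} at the first level of the group. The second follows from \eqref{mubound} at its last level $k$, where $d_j\le2\mu_k$.

Fix $y\in\R^n$ and consider the two families
\[
d_j^{-1}X^T\Theta_jy\qquad\text{and}\qquad d_jX^{-1}\Theta_jy,\qquad j=1,\dots,\nu .
\]
The tail of a linear combination in the first family is obtained by applying a matrix $(X^{-1}P_k^\perp X)^T$, and in the second by applying $X^{-1}P_k^\perp X$. By \eqref{t1}, both families satisfy the hypothesis of Lemma \ref{bessel}. With $c=\min\{N,44N^{\alpha(t)}\}$ we get
\[
\|X^TD^{-1}y\|^2\le c\|y\|^2,\qquad \|X^{-1}Dy\|^2\le72\,t^2c\|y\|^2 .
\]
Hence $\kappa_2(D^{-1}X)\le6\sqrt2\,tc$, which is \eqref{up}.
\end{proof}

\begin{remark}
Let $\Lambda=\sqrt2\,\kappa_2(A)/\kappa$ be the factor by which the classical constant overestimates $\kappa$. Taking $t=\kappa$ in \eqref{up} gives $\omega/\kappa\le12(1+\log_2\Lambda)$. Thus scaling reduces the overestimate to at most a constant multiple of $1+\log_2\Lambda$.
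\end{remark}

\begin{remark}
The logarithmic bound also holds for column-wise perturbations. Let $C$ be nonsingular, for instance the diagonal matrix of column norms of $A$, and measure the perturbation by $\|\Delta AC^{-1}\|_F$. The two constants become
\[
\kappa_C=\max_{\|E\|_F=1}\|\G_X(EC)\|_F,\qquad
\omega_C=\inf_{D\in\mathbb D}\sqrt{1+\varsigma_D^2}\,\|CX^{-1}D\|\|D^{-1}X\| .
\]
The proof of Lemma \ref{test} is unchanged when $X^{-1}$ is replaced by $CX^{-1}$. So is the proof of Theorem \ref{upper}, if the Cauchy--Schwarz inequality is used in place of Lemma \ref{bessel}. Hence
\[
\kappa_C\le\omega_C\le12\,\kappa_C\min\bigl\{l,\ 1+\log_2^+(\|CX^{-1}\|\|X\|/\kappa_C)\bigr\}.
\]
\end{remark}

\subsection{Lower Bound by Using Centrosymmetric Gram Matrices}

In this subsection $\up$ and $P_k$ refer to the $QR$ levels in dimension $p$. To cover $QX$ later, we treat both operators
\[
\G_R^{\pm}(E)=\up(ER^{-1}\pm R^{-T}E^T)R .
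\]

\begin{theorem}\label{lower}
Let $t\ge\sqrt2$ and let $p\ge2$ be even. There is an upper triangular $R\in\R^{p\times p}$ with positive diagonal such that
\begin{align}
\|\G_R^\pm(E)\|_F&\le t\|E\|_F &&\text{for all $E$ and both signs},\label{L1}\\
\kappa_2(R)&\le2^{12(p-1)}\,t,\label{L2}\\
\kappa_2(D^{-1}R)&\ge\tfrac15\,t\,p^{\alpha(t)} &&\text{for all positive diagonal $D$}.\label{L3}
\end{align}
\end{theorem}

\begin{proof}
We first construct a Gram matrix $H$, and then obtain $R$ by grading the rows of its triangular factor with a fixed ratio.

\medskip\noindent\emph{Step 1: the Gram matrix.}
Put $\alpha=\alpha(t)$, so that $\cos(\pi\alpha/2)=1/t$. In the unit disc define
\[
\psi(z)=\frac{z+z^3}2,\qquad g=\frac{1+\psi}{1-\psi},\qquad \phi=g^\alpha=\sum_{k\ge0}f_kz^k .
\]
Then $\re g>0$, $f_0=1$ and $\phi(-z)=1/\phi(z)$. All $f_k$ are nonnegative, because $\phi=\exp(2\alpha\operatorname{artanh}\psi)$. Since $1-\psi=(1-z)(2+z+z^2)/2$ and the quadratic has no zero in the closed disc, $|\phi|=O(|1-z|^{-\alpha})$. Hence $\phi$ and $1/\phi$ belong to the Hardy space $H^1$. On the circle, $\re\phi$ is positive almost everywhere and has mean $1$, so $f_k\le2$.

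For $x\in\R^p$ write $x(z)=\sum_jx_jz^j$. For an even real integrable function $w$ on the circle, let $T(w)$ be the symmetric Toeplitz matrix with $x^TT(w)x=\int w|x(z)|^2$. Let $F=(f_{i-j})_{i\ge j}$ be the lower triangular Toeplitz matrix of order $p$, and let $S=\diag((-1)^j)$. Then $F^{-1}=SFS$. Define
\[
B=\tfrac12(F+F^T)=T(\re\phi),\qquad M=FB^{-1}F^T,\qquad W=T(|1-z^2|^2).
\]
The matrix $B$ is positive definite with unit diagonal, and
\begin{equation}\label{Minv}
M^{-1}=\tfrac12(F^{-1}+F^{-T})=SBS=T(\re(1/\phi)).
\end{equation}
If $x$ is extended by zeros, then $\|x\|_W^2=\sum_{j\in\mathbb Z}(x_j-x_{j-2})^2$.

Let $c=\cos\arg\phi$, so that $c\ge1/t$. For a positive weight $w$ with $w$ and $1/w$ integrable, we have $2x^Ty\le x^TT(1/w)x+y^TT(w)y$, and hence $T(w)^{-1}\le T(1/w)$. Thus \eqref{Minv} gives $M\le T(|\phi|/c)\le t\,T(|\phi|)$, and
\[
t^2B-M\ge t^2\,T\bigl(|\phi|(c-1/t)\bigr).
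\]
By \eqref{cos}, $c-1/t\ge(1-1/t)\cos\arg g\ge\frac14\cos\arg g$. On the circle we also have
\[
|g|^\alpha\cos\arg g\ge\min\{\re g,\ \re(1/g)\}\ge\frac{1-|\psi|^2}4=\frac{|1-z^2|^2}{16}.
\]
Therefore $t^2B-M\ge t^2W/64\ge(t^2+1)W/100$, where we used $t^2\ge2$. Equivalently,
\[
H_-:=M+\tfrac1{100}W\ \le\ H_+:=t^2\bigl(B-\tfrac1{100}W\bigr).
\]
The matrices $B$, $W$ and $M^{-1}$ are symmetric Toeplitz, so $H_-$ and $H_+$ commute with $J$. Define
\[
H=H_+\frac{I+J}2+H_-\frac{I-J}2 .
\]
This matrix is symmetric and $H_-\le H\le H_+$. In particular, it is positive definite, and
\begin{equation}\label{gaps}
H-M\ge\tfrac1{100}W,\qquad B\ge B-t^{-2}H\ge\tfrac1{100}W .
\end{equation}

\medskip\noindent\emph{Step 2: a tail inequality with a remainder.}
Fix $x\in\R^p$, an index $i\in\{1,\dots,p\}$ and $k\in\{i-1,i\}$. Put $v=P_k^\perp x$. We claim that there is $\sigma\ge0$ with
\begin{equation}\label{slack}
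\|v\|_H^2=t^2\bigl(\|x\|_H^2-\sigma^2\bigr),
\end{equation}
and that, for every integer $d\ge1$ and all indices in range,
\begin{equation}\label{local}
|x_j|\le15d\,\sigma\quad\text{if }|j-i|\le d,\qquad\qquad |(Hv)_{i+d}|\le47d^2t^2\sigma .
\end{equation}

Since $F$ is lower triangular, $x^TFv=v^TFv=\|v\|_B^2$. Hence the vector $r=F^Tx-Bv$ satisfies $\|r\|_{B^{-1}}^2=\|x\|_M^2-\|v\|_B^2$. It follows that \eqref{slack} holds with
\begin{equation}\label{sos}
\sigma^2=\|x\|_{H-M}^2+\|v\|_{B-t^{-2}H}^2+\|r\|_{B^{-1}}^2 .
\end{equation}
By \eqref{gaps}, $\|x\|_W^2+\|v\|_W^2\le100\sigma^2$. So $\|v\|_W$ and $\|x-v\|_W$ are both at most $15\sigma$.

Let $|j-i|\le d$. If $j>k$, telescope $v_j$ in steps of two down to the indices $\le k$, where $v$ vanishes. If $j\le k$, telescope $(x-v)_j$ in steps of two up to the indices $>k$. In either case $x_j$ is a sum of at most $\lceil(d+1)/2\rceil\le d$ differences, each of modulus at most $15\sigma$. This proves the first part of \eqref{local}.

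Now let $j=i+d$, so that $j>k$. Since $F^T$ is upper triangular, $r_j=(F^Tv-Bv)_j=(Bv-Fv)_j$. Hence
\[
t^{-2}(Hv)_j=(Fv)_j+r_j-\bigl((B-t^{-2}H)v\bigr)_j .
\]
Each of the last two terms has modulus at most $\sigma$, by the Cauchy--Schwarz inequality, \eqref{sos} and $B_{jj}=1$. The first term involves only $x_i,\dots,x_{i+d}$, with nonnegative coefficients of sum at most $2d+1$. Its modulus is therefore at most $45d^2\sigma$. This proves the second part of \eqref{local}.

\medskip\noindent\emph{Step 3: proof of \eqref{L1} and \eqref{L2}.}
Write $H=R_0R_0^T$, where $R_0$ is upper triangular with positive diagonal. Set
\[
\eta=2^{-11},\qquad D_\eta=\diag(\eta,\eta^2,\dots,\eta^p),\qquad R=D_\eta R_0 .
\]
Let $Y=ER_0^{-1}$ have rows $y_i^T$, so that $\|E\|_F^2=\sum_i\|y_i\|_H^2$. As in \eqref{scaled},
\begin{equation}\label{graded}
\G_R^\pm(E)=\bigl[\up(Y)\pm D_\eta^{-1}\up(Y^T)D_\eta\bigr]R_0 .
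\end{equation}
Row $i$ of this matrix is $(v_i\pm w_i)^TR_0$. Here $v_i=P_{i-1}^\perp y_i$ for the plus sign, $v_i=P_i^\perp y_i$ for the minus sign, and
\[
w_i=\sum_{d=1}^{p-i}\eta^d\,Y_{i+d,i}\,e_{i+d}.
\]
Apply Step 2 to $y_i$ and $v_i$, call the remainder $\sigma_i$, and put $\Sigma=\sum_i\sigma_i^2$. By \eqref{local}, $|Y_{i+d,i}|\le15d\,\sigma_{i+d}$ and $|(Hv_i)_{i+d}|\le47d^2t^2\sigma_i$. Also $\|e_j\|_H\le t$. The Cauchy--Schwarz and Minkowski inequalities give
\[
2\sum_i|w_i^THv_i|\le1410\,t^2\Sigma\sum_{d\ge1}d^3\eta^d,\qquad
\sum_i\|w_i\|_H^2\le t^2\Sigma\Bigl(15\sum_{d\ge1}d\eta^d\Bigr)^2 .
\]
Both series have sum less than $1/2000$, so the two right sides add up to at most $t^2\Sigma$. On the other hand, \eqref{slack} gives $\sum_i\|v_i\|_H^2=t^2\|E\|_F^2-t^2\Sigma$. Adding these relations proves \eqref{L1}.

Let $\lambda=\|B\|$. As $B$ is positive definite with unit diagonal, $1\le\lambda\le p\le2^{p-1}$. From $M\le H\le t^2B$ and \eqref{Minv} we get $\kappa_2(R_0)\le t\lambda$. Since $\kappa_2(D_\eta)=2^{11(p-1)}$, this proves \eqref{L2}.

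\medskip\noindent\emph{Step 4: proof of \eqref{L3}.}
The matrix $B$ has nonnegative entries and commutes with $J$. By symmetrizing a nonnegative Perron vector we obtain a unit vector $x$ with $Bx=\lambda x$ and $Jx=x$. Since $p$ is even, $JSx=-Sx$. Using $SWS=W$ and \eqref{Minv}, we find
\begin{equation}\label{two}
\|x\|_H^2=t^2\bigl(\lambda-\tfrac1{100}\|x\|_W^2\bigr),\qquad
\|Sx\|_H^2=\lambda^{-1}+\tfrac1{100}\|x\|_W^2 .
\end{equation}

To bound $\|x\|_W$, let $h_j$ be the Fourier coefficients of $x(z)\re\phi(z)$. Then $h_j=\lambda x_j$ for $1\le j\le p$, and $|h_j|^2\le\lambda$ by the Cauchy--Schwarz inequality. Almost everywhere on the circle,
\[
|1-z^2|^2\re\phi\le4(1-|\psi|^2)\frac{1+|\psi|}{1-|\psi|}\le16 .
\]
Parseval's identity now gives $\sum_j|h_j-h_{j-2}|^2\le16\int|x(z)|^2\re\phi=16\lambda$. Thus
\[
\|x\|_W^2=\sum_{j=3}^p(x_j-x_{j-2})^2+x_1^2+x_2^2+x_{p-1}^2+x_p^2\le\frac{20}\lambda .
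\]
Trivially, also $\|x\|_W^2\le4$. By \eqref{two}, $\|x\|_H^2\ge0.96\,t^2\lambda$ and $\|Sx\|_H^2\le1.2/\lambda$. For every positive diagonal $D$ we have $\|Dx\|=\|DSx\|$, and consequently
\begin{equation}\label{riesz}
\kappa_2(D^{-1}R_0)\ge\frac{\|x\|_H}{\|Sx\|_H}\ge\sqrt{0.8}\;t\lambda .
\end{equation}

It remains to bound $\lambda$ from below. Put $q=p/2$ and $((1+z)/(1-z))^\alpha=\sum_ka_kz^k$. Then $a_k\ge0$ and $\phi=\sum_ka_k\psi^k$. The coefficients of $\psi^k$ form a probability distribution with mean $2k$. Testing $B$ on the vector of ones and applying Jensen's inequality, we obtain
\[
\lambda\ge\sum_{j\ge0}f_j\max\{1-j/p,0\}\ge\frac1q\sum_{k<q}(q-k)a_k .
\]
The last sum is the coefficient of $z^{q-1}$ in $(1+z)^\alpha(1-z)^{-2-\alpha}$. The coefficients $b_k$ of the second factor are positive and increasing. The numbers $\binom\alpha j$ for $j\ge1$ alternate in sign, begin with a positive term, and decrease in modulus. Hence this coefficient is at least
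\[
b_{q-1}=q\prod_{j=2}^q\Bigl(1+\frac\alpha j\Bigr)\ge q\prod_{j=2}^q\Bigl(1+\frac1j\Bigr)^\alpha=q\Bigl(\frac{q+1}2\Bigr)^\alpha .
\]
So $\lambda\ge p^\alpha/4$. Since $R$ is a row scaling of $R_0$, inequality \eqref{riesz} gives \eqref{L3}.
\end{proof}

\begin{remark}
The inequality $\|v\|_B\le\|x\|_M$ in Step 2 is a matrix form of the sufficiency argument in the Helson--Szeg\H o theorem \cite{HS}. The remainder estimates \eqref{local} are the reason for using $\psi$ in place of $z$. They allow $\eta$ to be an absolute constant. If $\eta$ had to tend to zero with $p$, we would lose \eqref{L2}. If $t$ in \eqref{L1} had to be multiplied by a constant, we would lose the exponent in Theorem \ref{main}.
\end{remark}

\subsection{Proof of the Main Theorem}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound follows from Theorem \ref{upper}. For the lower bound we construct matrices $X$ that are their own factors, so that $A=X$ and $Q=I$.

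Suppose first that $N<24$. Let $X$ be diagonal, with entries $1$ on the first level and $t/\sqrt2$ on the other levels. Then $\kappa_2(X)=t/\sqrt2\le s$, and $\kappa(X)\le t$ by \eqref{chain}. By \eqref{t2} with $k=1$,
\[
\omega(X)\ge\kappa(X)\ge t/\sqrt2\ge tN^{\alpha(t)}/120 .
\]

Suppose now that $N\ge24$. Put $p=2\lfloor N/24\rfloor$, so that $N/24\le p\le N/12<l$. Take $R$ from Theorem \ref{lower} and let $\gamma=1/\|R^{-1}\|$. Define
\[
X=\diag(R,\ \gamma I_{n-p})\quad\text{for }QR,\qquad
X=\diag(R,\ \gamma I_{n-2p},\ JRJ)\quad\text{for }QX .
\]
The second matrix is centrosymmetric and has the double-cone shape. In both cases $\kappa_2(X)=\kappa_2(R)\le2^{N-1}t\le s$.

Let $X_1$ be the part of $X$ on the first $p$ levels. For $QR$, \eqref{L1} gives $\kappa(X_1)\le t$. For $QX$, sorting the indices by level turns $X_1$ into $R\otimes I_2$. If $U\in\R^{2\times2}$ and $U^T=\pm U$, then
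\[
\G_{X_1}(E\otimes U)=\G_R^\pm(E)\otimes U .
\]
The space $\R^{2\times2}$ has an orthonormal basis of such matrices $U$, so again $\kappa(X_1)\le t$. Since $\kappa(\gamma I)\le\sqrt2\le t$, formula \eqref{sum} gives $\kappa(X)\le t$ in both cases. Finally, $R$ is a direct summand of $X$, and \eqref{L3} yields $\omega(X)\ge tp^{\alpha(t)}/5\ge tN^{\alpha(t)}/120$.
\end{proof}

\begin{remark}
As in the strong bound of \cite{FKRR}, the matrix $E$ in \eqref{kappa} is unrestricted. If only centrosymmetric perturbations are admitted, an orthogonal change of basis splits the $QX$ decomposition into two $QR$ decompositions with factors $R_+$ and $R_-$ \cite{SYW,Fa}. The structured condition number is then $\max\{\kappa(R_+),\kappa(R_-)\}$, and our $QR$ results apply to each block with its own scaling.
\end{remark}

\section{Ratios of Condition Numbers}\label{sec3}

Since $\kappa\ge1$, the ratio of the two bounds in \eqref{bounds} lies between $1.39\,\omega/\kappa$ and $2.1\,\omega/\kappa$. We now determine the worst case of $\omega/\kappa$.

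\begin{corollary}\label{ratio}
Let $l\ge2$ and $s\ge2$. For both decompositions,
\[
\frac1{350}\min\{l,\ 1+\log_2s\}\le\sup_{\kappa_2(X)\le s}\frac{\omega(X)}{\kappa(X)}\le12\min\{l,\ 1+\log_2s\}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{upper} with $t=\kappa(X)$. For the lower bound take $t=\sqrt{2s}$ in Theorem \ref{main}. Then $N=\min\{l,\log_2t\}\ge\frac12\min\{l,1+\log_2s\}$. Moreover $1-\alpha(t)=\frac2\pi\arcsin\frac1t\le\frac1t$, so $N^{1-\alpha(t)}\le t^{1/t}\le e^{1/e}$. It remains to note that $240\,e^{1/e}<350$.
\end{proof}

For $QR$ without a restriction on $\kappa_2$, the leading constant can also be found.

\begin{theorem}\label{constant}
In the $QR$ case, $\omega(R)\le2\sqrt2\,n\,\kappa(R)$ for every $R$. Conversely, for each integer $q$ with $1\le q\le n-3$,
\[
\sup_R\frac{\omega(R)}{\kappa(R)}\ge2\sqrt2\,(n-q-2)(3n)^{-1/q}.
\]
Hence the supremum is $(2\sqrt2-o(1))n$ as $n\to\infty$.
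\end{theorem}

\begin{proof}
Put $r_i=\|e_i^TR\|$ and $c_j=\|R^{-1}e_j\|$. For $i>j$, \eqref{t2} gives $r_ic_j\le\kappa$. By \eqref{t1}, $r_jc_j=\|R^{-1}(P_{j-1}^\perp-P_j^\perp)R\|\le2\kappa$. Choose $\delta_j=\max_{i\ge j}r_i$. Then $\varsigma_D\le1$, $\|D^{-1}R\|_F\le\sqrt n$ and $\|R^{-1}D\|_F\le2\kappa\sqrt n$. This proves the upper bound.

For the lower bound put $p=n-q-1\ge2$. Let $b\in\R^p$ be the vector of ones. Let $a\in\R^p$ have alternating signs and moduli $1,2,\dots,2,1$. With $S=\diag((-1)^j)$ we have
\[
a^Tb=0,\qquad |a^TP_k^\perp b|\le1\quad\text{for all }k,\qquad |a^TSb|=2(p-1).
\]
Let $V$ have first column $a/\|a\|^2$, and let its other columns be a basis of $a^\perp$ ending with $b$. Then the first row of $V^{-1}$ is $a^T$. For large $\tau$ write
\[
V\diag(\tau^{-1/2},1,\dots,1,\tau^{1/2})=R_0U,
\]
where $U$ is orthogonal and $R_0$ is upper triangular with positive diagonal. Fix a matrix $K$. Conjugation by the diagonal factor multiplies the $(1,p)$ entry of $V^{-1}KV$ by $\tau$, and each other entry by at most $\sqrt\tau$. Thus
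\begin{equation}\label{asym}
\|R_0^{-1}KR_0\|=\tau|a^TKb|+O(\sqrt\tau)\qquad(\tau\to\infty).
\end{equation}
By \eqref{graded}, $\kappa(D_\eta R_0)$ tends to $\max_k\|R_0^{-1}P_k^\perp R_0\|$ as $\eta\to0$. We can therefore choose $\eta=\eta(\tau)$ so that $R_1=D_\eta R_0$ has $\kappa(R_1)\le\tau+O(\sqrt\tau)$.

Let $R_2=\gamma\diag(1,\dots,1,\tau)$ have order $q+1$, with $\gamma>0$ so small that $\|R_1^{-1}\|\|R_2\|\le1$. Directly from \eqref{kappa}, $\kappa(R_2)=\sqrt{1+\tau^2}$. By \eqref{sum}, the matrix $R=R_1\oplus R_2$ has $\kappa(R)\le\tau+O(\sqrt\tau)$.

Let $D\in\mathbb D$. Since $S$ commutes with diagonal matrices, the first block and \eqref{asym} give
\[
\kappa_2(D^{-1}R)\ge\|R_0^{-1}SR_0\|=2(p-1)\tau+O(\sqrt\tau).
\]
The second block gives $\kappa_2(D^{-1}R)\ge\tau\delta_{p+1}/\delta_n\ge\tau\varsigma_D^{-q}$. If $\varsigma_D\le(3n)^{-1/q}$, the second bound is at least $3n\tau$. Otherwise $\sqrt{1+\varsigma_D^2}\ge\sqrt2\,(3n)^{-1/q}$, and we use the first bound. Letting $\tau\to\infty$ proves the stated inequality. The last assertion follows with $q=\lceil\sqrt n\,\rceil$.
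\end{proof}

\section{Examples}\label{sec4}

The following examples show that two estimates used in the experiments of \cite{FKRR} have no guarantee like Corollary \ref{ratio}. They are written for $QR$. Replacing $A$ by $\diag(A,JAJ)$ gives $QX$ examples with the same estimates.

\begin{example}
A customary choice in \eqref{omega} is $D_r=\diag(\|e_i^TX\|)$. For $\tau\ge1$ let
\[
A=R=\begin{bmatrix}1&0&0\\0&1&\tau\\0&0&\tau\end{bmatrix}.
\]
Then $\kappa_2(R)\le3\tau$, so $\kappa(R)\le3\sqrt2\,\tau$. However, $\varsigma_{D_r}\ge\tau$ and $\kappa_2(D_r^{-1}R)\ge\|e_3^TR\|\|R^{-1}e_3\|\ge\tau$. Therefore
\[
\frac{\sqrt{1+\varsigma_{D_r}^2}\;\kappa_2(D_r^{-1}R)}{\kappa(R)}\ge\frac\tau{3\sqrt2}\ge\frac{\kappa_2(A)}{13}.
\]
The scaling of Theorem \ref{upper} loses at most a factor $36$ on this family. A different monotone scaling has been used as a heuristic in the component-wise analysis of $QR$; see \cite{CP,LW}.
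\end{example}

\begin{example}
The mixed condition number of $R$ measures the first-order change of $R$ in the largest-entry norm $\|\cdot\|_{\max}$, relative to $\|R\|_{\max}$, over all directions $\dot A$ with $|\dot A|\le|A|$ entrywise. The upper bound for it in \cite[Section 3]{FKRR} is
\[
\frac{\|\up(Z+Z^T)|R|\|_{\max}}{\|R\|_{\max}},\qquad Z=|Q^T||A||R^{-1}| .
\]
For $0<\epsilon\le\frac12$, let $A\in\R^{4\times4}$ have the columns
\[
a_1=e_1+e_2,\qquad a_2=e_1+e_2+\epsilon e_3,\qquad a_3=\epsilon(e_1-e_2+e_4),\qquad a_4=e_4 .
\]
Then $r_{22}=\epsilon$, $r_{13}=r_{23}=0$, $r_{34}=1/\sqrt3$ and $\|R\|_{\max}=\sqrt2$. We have $Z_{32}\ge2/(\sqrt3\,\epsilon)$, so the $(2,4)$ entry of $\up(Z+Z^T)|R|$ is at least $2/(3\epsilon)$.

The mixed condition number itself stays bounded as $\epsilon\to0$. To see this, differentiate the Gram--Schmidt process. The derivatives of $r_{11}$, $r_{12}$, $r_{22}$ and of the first column of $Q$ are $O(1)$. That of the second column of $Q$ is $O(1/\epsilon)$. Since $a_3$ and $\dot a_3$ are $O(\epsilon)$, both $\dot r_{13}$ and $\dot r_{23}$ are $O(1)$. From $r_{33}^2=\|a_3\|^2-r_{13}^2-r_{23}^2$ we get $\dot r_{33}/r_{33}=O(1)$. The perturbations preserve the zero pattern of $A$, so the identities
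\[
r_{14}=r_{24}=0,\qquad r_{34}=a_{43}a_{44}/r_{33},\qquad r_{44}^2=a_{44}^2-r_{34}^2
\]
remain valid. Hence the last column of $R$ also has a bounded derivative. The overestimate is therefore unbounded in a fixed dimension.
\end{example}

\section{Conclusion}\label{sec5}

For the factors $R$ and $X$ under Frobenius-norm perturbations, we have determined the worst case of the optimally scaled constant $\omega$ within absolute factors. The result holds jointly in the dimension, a bound $t\ge\sqrt2$ on $\kappa$, and a bound $s\ge t$ on $\kappa_2(A)$. With a scaling built from the norms of the trailing blocks, the weak bound is always within a factor $O(\min\{n,1+\log\kappa_2(A)\})$ of the strong bound, and no diagonal scaling has a smaller worst-case order. The constants $120$ and $528$ have not been optimized. The corresponding sharp comparison for the entrywise model $|\Delta A|\le\epsilon K|A|$ is not addressed here.

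\end{document}
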